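\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\hinv}{h_{\mathrm{inv}}}
\newcommand{\rinv}{r_{\mathrm{inv}}}

\title{Invariance Entropy in a Triangle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yao recently showed that a finite strict invariance entropy can exceed the
ordinary invariance entropy, and that strict invariance entropy can fail to be
lower semicontinuous in the initial set. That example encodes control schedules
in a Cantor set inside a three-dimensional bilinear system. We obtain both
conclusions, with the same values $0$ and $\log 2$, from the planar linear system
$\dot z=-(\log 2)z$, $\dot y=u$, $|u|\le1$. The target set is a triangle, the
initial set is one of its sides, and the proof consists in covering an interval
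by shorter intervals. The lemma that gives the value $0$ also shortens the proof
for Yao's original system and sets, which we include in full.
\end{abstract}

\section{Introduction}

\emph{How complicated must a set be if staying in it costs more information than
staying near it?} Colonius and Kawan \cite{CK} measure these costs by the
exponential growth rate of the number of open-loop controls needed to serve all
initial states up to a given time. Staying in the set leads to the strict
invariance entropy, and staying near it leads to the ordinary one. The monograph
\cite{KawanBook} develops the theory and relates it to the topological feedback
entropy of Nair, Evans, Mareels, and Moran \cite{NEMM}.

Kawan \cite{KawanThesis} asked whether the two entropies agree whenever the strict
one is finite, and whether they depend continuously on the sets involved. Yao
\cite[Theorems~3.1 and~3.2]{Yao} gave an example with ordinary entropy $0$ and
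strict entropy $\log2$, in which the strict entropy also fails to be lower
semicontinuous in the initial set. There a point of the Cantor set stores a
control schedule, and the target is a graph that tolerates no deviation from the
schedule. The proof establishes the continuity and weak invariance of this graph,
recovers the control from the trajectory, and estimates the effect of late
deviations.

\emph{We show that a linear system and a triangle are enough.} A fixed control
translates one side of the triangle rigidly toward the opposite vertex, while the
width available to it halves in each unit of time. Exact invariance up to time
$T$ therefore requires cutting the side into $\lceil2^T\rceil$ pieces. For
invariance with tolerance $\varepsilon$, pieces shorter than $\varepsilon$ suffice
forever. This gives Theorems~\ref{thm:separation} and~\ref{thm:hausdorff}. The
same rigid motion occurs in Yao's example, and we use it to reprove the two
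theorems of \cite{Yao} for their original system and sets
(Theorem~\ref{thm:cantor}).

The proofs use no result from the literature on invariance entropy, but several
ideas come from it. The contracting coordinate that serves as a clock and the
approximation by finite initial sets are taken from \cite{Yao}. Our lower bound
is a one-dimensional instance of the volume argument of \cite{CK}. That a
prescribed decay rate has a cost in bits is known from exponential stabilization
\cite{NE,Colonius}. Lemma~\ref{lem:net} is a version of the observation of Wang,
Huang, and Chen \cite{WHC} that equi-invariant compact sets have bounded
invariance complexity; see also \cite[Proposition~2.4 and Theorem~2.5]{ZCH}.

\section{Kawan's questions}

We use the notation of \cite{Yao}. All systems below evolve in a Euclidean space.
An \emph{admissible control} is a measurable function $u:[0,\infty)\to[-1,1]$, and
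$\varphi(t,x,u)$ is the Carath\'eodory solution starting at $x$. We say that $u$
\emph{keeps $x$ in $A$} on a time interval if $\varphi(t,x,u)\in A$ throughout
that interval. A compact set $Q$ is \emph{weakly invariant} if each of its points
is kept in $Q$ on $[0,\infty)$ by some admissible control.

Let $K\subseteq Q$ be nonempty and compact, and let $T>0$. Write $\rinv^*(T,K,Q)$
for the least size of a family of admissible controls such that each point of $K$
is kept in $Q$ on $[0,T]$ by a member of the family; this number is $\infty$ if no
finite family will do. Define $\rinv(T,\varepsilon,K,Q)$ in the same way, with $Q$
replaced by its open $\varepsilon$-neighborhood $N_\varepsilon(Q)$. The
\emph{strict} and the \emph{ordinary invariance entropy} are
\begin{align*}
 \hinv^*(K,Q)&=\limsup_{T\to\infty}\frac1T\log\rinv^*(T,K,Q),\\
 \hinv(K,Q)&=\lim_{\varepsilon\downarrow0}\,\limsup_{T\to\infty}
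              \frac1T\log\rinv(T,\varepsilon,K,Q),
\end{align*}
with natural logarithms. Clearly $\hinv\le\hinv^*$.

In the forms treated in \cite{Yao}, Open Questions~2.1.15 and~2.2.14 of
\cite{KawanThesis} read as follows.
\begin{itemize}
\item Does $\hinv^*(K,Q)<\infty$ imply $\hinv(K,Q)=\hinv^*(K,Q)$?
\item For fixed $Q$, is $K\mapsto\hinv^*(K,Q)$ lower semicontinuous in the
Hausdorff metric $d_H$?
\end{itemize}

\section{Main Construction and Mechanism}

This section describes the examples and states the results. All proofs are in
Section~\ref{sec:verification}.

\subsection{Rigid Motion}

Put $\lambda=\log2<1$ and consider, on $\mathbb R^2$, the system
\begin{equation}\label{eq:system}
 \dot z=-\lambda z,\qquad \dot y=u,\qquad u\in[-1,1].
\end{equation}
Its solutions are
\begin{equation}\label{eq:solution}
 \varphi(t,(z,y),u)=\Bigl(2^{-t}z,\ y+\int_0^tu(s)\,ds\Bigr).
\end{equation}
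A fixed control never increases the distance between two states, and it moves
each vertical line $\{z=\mathrm{const}\}$ by a translation. As in \cite{Yao},
there is no positive Lyapunov exponent.

\subsection{Narrowing Target}

Take the triangle with vertices $(0,0)$ and $(1,\pm1)$, and its vertical side:
\begin{equation}\label{eq:sets}
 Q=\{(z,y):|y|\le z\le1\},\qquad K=\{1\}\times[-1,1].
\end{equation}
At time $T$, a trajectory from $K$ that is still in $Q$ lies in a vertical section
of length $2\cdot2^{-T}$. The same section of $N_\varepsilon(Q)$ has length at
least $2\varepsilon$, however large $T$ is. This difference separates the two
entropies.

\begin{theorem}[Separation in a triangle]\label{thm:separation}
For the system \eqref{eq:system} and the compact sets $K\subseteq Q$ in
\eqref{eq:sets}, the set $Q$ is weakly invariant,
$\rinv^*(T,K,Q)=\lceil2^T\rceil$ for every $T>0$, and
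\[
 \hinv(K,Q)=0,\qquad \hinv^*(K,Q)=\log2 .
\]
Thus finiteness of the strict entropy does not imply equality of the two
entropies.
\end{theorem}

\subsection{Hausdorff Approximation}

To answer the second question, replace the side $K$ by the grids
\begin{equation}\label{eq:grids}
 K_n=\{(1,j/n):j=-n,\dots,n\},\qquad n\ge1 .
\end{equation}

\begin{theorem}[Failure of lower semicontinuity]\label{thm:hausdorff}
For the system \eqref{eq:system} and the sets in \eqref{eq:sets} and
\eqref{eq:grids}, one has $d_H(K_n,K)\to0$ and $\hinv^*(K_n,Q)=0$ for all $n$.
Hence $\hinv^*(\,\cdot\,,Q)$ is not lower semicontinuous at $K$.
\end{theorem}

\subsection{The Cantor Pair}

We now recall the example of \cite{Yao}. The system, on $\mathbb R^3$, is
\begin{equation}\label{eq:yao}
 \dot z=-z,\qquad \dot c=0,\qquad \dot y=-y+zu,\qquad u\in[-1,1].
\end{equation}
Let $\Sigma=\{-1,1\}^{\mathbb N}$ carry the product topology. The ternary coding
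$\pi(\omega)=\sum_{j\ge1}(\omega_j+1)3^{-j}$ is the standard homeomorphism from
$\Sigma$ onto the middle-third Cantor set $C$. For $\omega\in\Sigma$, put
$x_\omega=(1,\pi(\omega),0)$, and let $a_\omega$ be the control equal to
$\omega_j$ on $[j-1,j)$. Yao's sets are
\begin{equation}\label{eq:yaosets}
\begin{gathered}
 \widehat K=\{x_\omega:\omega\in\Sigma\},\qquad
 \widehat K_n=\{x_\omega:\omega_j=1\text{ for all }j>n\},\\
 \widehat Q=\Bigl\{\Bigl(z,\ \pi(\omega),\ z\int_0^{-\log z}a_\omega(s)\,ds\Bigr):
   0<z\le1,\ \omega\in\Sigma\Bigr\}\cup\bigl(\{0\}\times C\times\{0\}\bigr).
\end{gathered}
\end{equation}

\begin{theorem}[{Yao \cite[Theorems~3.1 and~3.2]{Yao}}]\label{thm:cantor}
For the system \eqref{eq:yao}, the sets in \eqref{eq:yaosets} are compact,
$\widehat K_n\subseteq\widehat K\subseteq\widehat Q$, the set $\widehat Q$ is
weakly invariant, and
\[
 \hinv(\widehat K,\widehat Q)=0,\qquad \hinv^*(\widehat K,\widehat Q)=\log2 .
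\]
Moreover, $d_H(\widehat K_n,\widehat K)\to0$ and
$\hinv^*(\widehat K_n,\widehat Q)=0$ for all $n$.
\end{theorem}

\section{Verification of Facts}\label{sec:verification}

\subsection{Finite Nets}

One observation accounts for every vanishing entropy in the three theorems.

\begin{lemma}[Borrowing a neighbor's control]\label{lem:net}
Let $Q$ be weakly invariant, let $K\subseteq Q$ be nonempty and compact, and
suppose that
\begin{equation}\label{eq:nonexpansion}
 |\varphi(t,x,u)-\varphi(t,x',u)|\le|x-x'|
\end{equation}
for all $x,x'\in K$, all $t\ge0$, and all admissible $u$. Then $\hinv^*(P,Q)=0$
for every finite nonempty $P\subseteq K$, and $\hinv(K,Q)=0$.
\end{lemma}

\begin{proof}
For each $p\in P$ choose a control that keeps $p$ in $Q$ forever. This gives
$\rinv^*(T,P,Q)\le\#P$ for all $T$. Given $\varepsilon>0$, choose a finite
$P\subseteq K$ such that every $x\in K$ has some $p\in P$ with
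$|x-p|<\varepsilon$. By \eqref{eq:nonexpansion}, the control chosen for $p$ keeps
$x$ in $N_\varepsilon(Q)$ forever. Thus $\rinv(T,\varepsilon,K,Q)\le\#P$ for all
$T$. Neither bound grows with $T$.
\end{proof}

\subsection{Proofs of Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:separation}]
For $|v|\le1$, the control $u_v(t)=-\lambda v2^{-t}$ is admissible, and
\eqref{eq:solution} becomes
\begin{equation}\label{eq:line}
 \varphi(t,(z,y),u_v)=2^{-t}(z,y)+(1-2^{-t})(0,y-v).
\end{equation}
So the state moves along a straight segment toward $(0,y-v)$. For $(z,y)\in Q$,
the choice $v=y$ gives the trajectory $2^{-t}(z,y)\in Q$. Hence $Q$ is weakly
invariant. Since \eqref{eq:solution} implies \eqref{eq:nonexpansion},
Lemma~\ref{lem:net} yields $\hinv(K,Q)=0$.

Fix $T>0$ and put $\delta=2^{-T}$. If $u$ keeps $(1,y)$ in $Q$ on $[0,T]$, then
$|y+\int_0^Tu(s)\,ds|\le\delta$. The values of $y$ served by one control thus lie
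in an interval of length $2\delta$. To serve all of $[-1,1]$, at least
$\lceil1/\delta\rceil$ controls are needed.

Conversely, write $[-1,1]$ as a union of $\lceil1/\delta\rceil$ possibly
overlapping subintervals $[b-\delta,b+\delta]$. Each has $|b|\le1-\delta$, so we
may assign to it the control $u_v$ with $v=b/(1-\delta)$. For
$y\in[b-\delta,b+\delta]$, formula \eqref{eq:line} shows that the trajectory on
$[0,T]$ is the segment from $(1,y)\in Q$ to $(\delta,y-b)\in Q$. It lies in $Q$
by convexity. Therefore $\rinv^*(T,K,Q)=\lceil2^T\rceil$ and
$\hinv^*(K,Q)=\log2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hausdorff}]
We have $d_H(K_n,K)=1/(2n)$. Since $K_n$ is finite, Lemma~\ref{lem:net} and
Theorem~\ref{thm:separation} give $\hinv^*(K_n,Q)=0<\log2=\hinv^*(K,Q)$.
\end{proof}

Both questions are now answered. The next proof is needed only to recover the
statements of \cite{Yao} for their particular system and sets.

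\begin{proof}[Proof of Theorem~\ref{thm:cantor}]
The solutions of \eqref{eq:yao} starting in $\widehat K$ are
\begin{equation}\label{eq:yaosolution}
 \varphi(t,x_\omega,u)=\Bigl(e^{-t},\ \pi(\omega),\ e^{-t}\int_0^tu(s)\,ds\Bigr).
\end{equation}
Hence $\widehat Q$ is the image of the compact space $[0,\infty]\times\Sigma$
under the map
\[
 \Gamma(t,\omega)=\varphi(t,x_\omega,a_\omega)\quad(t<\infty),\qquad
 \Gamma(\infty,\omega)=(0,\pi(\omega),0).
\]
This map is continuous: on a bounded time interval its third coordinate is
continuous in $t$ and depends on only finitely many $\omega_j$, and as
$t\to\infty$ its modulus is at most $te^{-t}\to0$, uniformly in $\omega$. So
$\widehat Q$ and its subset $\widehat K=\Gamma(\{0\}\times\Sigma)$ are compact.
For $s<\infty$, the control $a_\omega(s+\cdot)$ moves $\Gamma(s,\omega)$ along
$\Gamma(s+\cdot,\omega)$, and each $\Gamma(\infty,\omega)$ is an equilibrium. Thus
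$\widehat Q$ is weakly invariant.

By \eqref{eq:yaosolution}, a fixed control translates $\widehat K$, so
\eqref{eq:nonexpansion} holds. As $\widehat K_n$ is a finite subset of
$\widehat K$, Lemma~\ref{lem:net} gives
$\hinv(\widehat K,\widehat Q)=\hinv^*(\widehat K_n,\widehat Q)=0$. Changing the
symbols after the $n$th changes $\pi(\omega)$ by at most $3^{-n}$, so
$d_H(\widehat K_n,\widehat K)\le3^{-n}$.

Finally, a point of $\widehat Q$ is determined by its first two coordinates,
because $\pi$ is injective. Thus $u$ keeps $x_\omega$ in $\widehat Q$ on $[0,T]$
if and only if $\int_0^tu=\int_0^ta_\omega$ for all $t\le T$, that is, if and only
if $u=a_\omega$ almost everywhere on $[0,T]$. Up to null sets, the controls
$a_\omega$ have exactly $2^{\lceil T\rceil}$ different restrictions to $[0,T]$.
Hence $\rinv^*(T,\widehat K,\widehat Q)=2^{\lceil T\rceil}$ and
$\hinv^*(\widehat K,\widehat Q)=\log2$.
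\end{proof}

\section{Discussion}

\subsection{Methodological Difference}

For the triangle there is no code to construct, and compactness is evident. The
lower bound looks only at the terminal time, so the control is never recovered
from the trajectory. The single formula \eqref{eq:line} gives both weak
invariance and the matching upper bound.

For the Cantor pair, the count of restrictions and the bound $te^{-t}$ are Yao's.
The savings there are two. Viewing $\widehat Q$ as a union of trajectories and
equilibria gives weak invariance without a computation. Lemma~\ref{lem:net}
replaces the fading estimate \cite[Proposition~4.6]{Yao} and its corollary. That
estimate compares two controls applied to one initial state. We compare two
initial states under one control, and their distance is constant.

\subsection{Origin of the Rate}

For trajectories starting in $K$, remaining in the triangle means
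$|y(t)|\le2^{-t}$. The clock $z$ thus turns a decay requirement for an
integrator, of the kind studied in \cite{NE,Colonius}, into an invariance
requirement. Alternatively, put $\xi=y/z$ and $u=\lambda zw$. Then
$\dot\xi=\lambda(\xi+w)$, and the constraint is $|\xi|\le1$. Up to a rescaling of
time, this is the classical unstable scalar system of \cite{CK}, which also
appears in \cite[Appendix~A]{Yao}. Exact invariance detects the instability of the
slope $\xi$, although Euclidean distances never grow.

\subsection{Equal Initial and Target Sets}

A bilinear variant separates the entropies even when the whole triangle is the
initial set. Consider
\[
 \dot z=-\lambda z,\qquad \dot y=zu,\qquad u\in[-1,1],
\]
with $K$ and $Q$ as in \eqref{eq:sets}. A fixed control again translates $K$, and
the constant control $u\equiv-\lambda v$ produces the trajectory \eqref{eq:line}
when $z=1$. Every point of $Q$ has the form $sx$ with $s\in[0,1]$ and $x\in K$.
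We have $\varphi(t,sx,u)=s\varphi(t,x,u)$, and multiplication by $s$ maps each of
$Q$ and $N_\varepsilon(Q)$ into itself. So a control that keeps $x$ in either set
also keeps $sx$ there. It follows that $Q$ is weakly invariant and that the
initial sets $K$ and $Q$ give the same numbers $\rinv^*$ and $\rinv$. The
estimates in the proof of Theorem~\ref{thm:separation} use only the translation
of $K$ and formula \eqref{eq:line} with $z=1$. For this system we therefore obtain
\[
 \hinv(Q,Q)=0,\qquad \hinv^*(Q,Q)=\log2 .
\]

\section{Conclusion}

The two phenomena found by Yao already occur for a planar linear system and a
convex target with nonempty interior. Linearity of the system and convexity of the
sets therefore do not ensure that a finite strict entropy equals the ordinary
one. The system \eqref{eq:system} is not controllable, since $z$ ignores the
input, and our examples say nothing about equality under controllability
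assumptions.

\begin{thebibliography}{9}

\bibitem{Colonius}
F.~Colonius, \emph{Minimal bit rates and entropy for exponential stabilization},
SIAM J. Control Optim., 50 (2012), pp.~2988--3010.

\bibitem{CK}
F.~Colonius and C.~Kawan, \emph{Invariance entropy for control systems},
SIAM J. Control Optim., 48 (2009), pp.~1701--1721.

\bibitem{KawanThesis}
C.~Kawan, \emph{Invariance Entropy for Control Systems}, doctoral thesis,
Universit\"at Augsburg, 2009. Question numbers are as quoted in \cite{Yao}.

\bibitem{KawanBook}
C.~Kawan, \emph{Invariance Entropy for Deterministic Control Systems: An
Introduction}, Lecture Notes in Math. 2089, Springer, 2013.

\bibitem{NE}
G.~N.~Nair and R.~J.~Evans, \emph{Exponential stabilisability of
finite-dimensional linear systems with limited data rates}, Automatica, 39
(2003), pp.~585--593.

\bibitem{NEMM}
G.~N.~Nair, R.~J.~Evans, I.~M.~Y.~Mareels, and W.~Moran, \emph{Topological
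feedback entropy and nonlinear stabilization}, IEEE Trans. Automat. Control, 49
(2004), pp.~1585--1597.

\bibitem{WHC}
T.~Wang, Y.~Huang, and Z.~Chen, \emph{Dichotomy theorem for control sets},
Systems Control Lett., 129 (2019), pp.~10--16.

\bibitem{Yao}
S.~Yao, \emph{Invariance entropy in the dust}, preprint, arXiv:2607.02279, 2026.

\bibitem{ZCH}
X.~Zhong, Z.~Chen, and Y.~Huang, \emph{Equi-invariability, bounded invariance
complexity and L-stability for control systems}, preprint, arXiv:2005.10457,
2020.

\end{thebibliography}

\end{document}
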